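# Vanishing Stable Throughput of Classical Slotted Exponential Back-off in Long Bidirectional Chains with One- or Two-Hop Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $k$ nodes carrying two Poisson flows in opposite directions. Conflicts are symmetric, and every node runs classical slotted exponential back-off with base $a>1$: the first attempt is immediate, the window has no cap, and there is no carrier sensing. For one- or two-hop interference and equal source rates, we prove that the maximum stable throughput lies between $c/k$ and $4\exp(-\sqrt{(\ln k)/C})$, both with plain forwarding and with opportunistic XOR coding. Every fixed load is therefore unstable on a long enough chain, although no node has more than four competitors. More generally, with at most $d$ competitors per node and positive rates below $1/(d-1)$, the backlog of a long enough chain tends to infinity almost surely. The cause is a feedback between the two flows, carried by bursts that cross the chain without dispersing. In contrast, if all attempt probabilities are divided by $W>a^2d$, coding multiplies the maximum stable throughput by at least $2(1-ad/W)$ at every length.

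## 1 Introduction

Spatial reuse allows a scheduled wireless chain of any length to carry a constant rate of traffic. When traffic is bidirectional, XOR coding [1] lets a relay serve both directions with one frame. Practical nodes, however, obtain the channel through random back-off.

Kafaie, Ahmed, Chen and Dobre [2] asked what throughput remains when exponential back-off, stable queues and opportunistic coding are considered together. Their approximate model and simulations of the IEEE 802.11 Distributed Coordination Function (DCF) show that both the maximum stable throughput and the coding gain decrease with the length of the chain. This raises the question of whether they level off. A node-by-node calculation suggests that the throughput must, because the number of competitors of a relay does not grow with the chain. We show that this expectation is false for the classical back-off rule.

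Our contributions are the following.

1. Under classical slotted back-off, with at most $d$ symmetric conflicts per node and positive source rates below $1/(d-1)$, the backlog diverges almost surely once $k\ge\exp(C\ln^2(2/\gamma))$. Here $\gamma$ is the smaller rate. No rule for choosing between native and XOR-coded frames prevents this (Theorem 1).
2. For one- or two-hop interference, we bound the maximum stable throughput of the same protocol from both sides. It is positive for every $k$ and tends to zero (Theorem 2).
3. With a sufficiently large initial window, neither the coded throughput nor the coding gain fades with length (Theorem 3).

These results concern the slotted model of back-off used in the mathematical literature. We make no claim about DCF with carrier sensing.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 establishes the instability, Section 5 derives its consequences for throughput, and Section 6 concludes. The longer proofs are in the appendices.

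## 2 Background and Related Work

Sagduyu and Ephremides [3] and Shum and Sung [4] study coding in tandem networks, but their random-access results assume saturated queues. The model of [2] allows stable queues and approximates the nodes as independent. Aziz et al. [5] prove that a four-hop random-access chain with a greedy source is unstable. Shneer and Stolyar [6] prove stability of symmetric multi-hop networks under an access rule without back-off memory.

Rigorous work on exponential back-off has concentrated on a single channel. With infinitely many users, Aldous [7] proves that binary back-off is unstable at every positive rate, and Goldberg and Lapinskas [8] prove the same for all back-off protocols. With $n$ queued stations, Goodman et al. [9] prove stability at small rates, and Al-Ammal et al. [10] reach rates of order $n^{-\delta}$ for any $\delta>3/4$. Håstad et al. [11] prove instability above $0.567+1/(4n-2)$. Combes et al. [12] analyze the long exclusions suffered by saturated stations. The tendency of a winner to keep the channel is the well-known capture effect [13].

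Two earlier ideas are closest to our argument. Kumar and Seidman [14] and Rybko and Stolyar [15] show that opposite flows can sustain growing oscillations below nominal capacity. Bramson [16] later obtained instability at arbitrarily small load in specially routed FIFO networks. Second, Ghaderi et al. [17] show that access rules which hold the channel until a queue drains can be unstable near capacity in a single-hop network. Here the draining behavior must itself be derived from back-off, in the presence of arbitrary relayed traffic.

Table 1 compares the instability results for random access.

**Table 1. Instability results for random access.**

| Research | Network | Competitors per node | Unstable load |
|---|---|---|---|
| [7], [8] | one channel | unbounded | any positive rate |
| [11] | one channel | $n-1$ | above a constant |
| [17] | single-hop graph | bounded | near capacity |
| [5] | one-way chain | bounded | greedy source |
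| This paper | long two-way chain | 2 or 4 | any fixed positive rate |

## 3 System Overview

Table 2 lists the main symbols.

**Table 2. Symbols.**

| Symbol | Description |
|---|---|
| $\gamma_1,\gamma_k$ | packet generation rates of the two sources |
| $\gamma,\Gamma$ | the smaller and the larger of these rates |
| $d$ | bound on the number of rivals of a node |
| $a$, $b_i$ | back-off base, and back-off stage of $N_i$ |
| $q_i^{(r)}$, $q_i$ | packets of flow $r$, and of both flows, at $N_i$ |
| $Z$ | total backlog $\sum_i q_i$ |
| $\theta^*(k)$ | maximum stable throughput |

### 3.1 Network Model and Assumptions

The nodes are $N_1,\dots,N_k$, with $k\ge3$. Flow 1 travels hop by hop from $N_1$ to $N_k$, and flow 2 travels the other way. At the end of each slot, the sources generate independent Poisson numbers of packets with means $\gamma_1,\gamma_k>0$. Buffers are unlimited, each flow is served in FIFO order, and delivered packets leave the network.

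Interference is a symmetric relation, and related nodes are called *rivals*. Consecutive nodes are rivals, and every node has at most $d$ rivals, where $d\ge2$. Under *$h$-hop interference*, $N_i$ and $N_j$ are rivals when $0<|i-j|\le h$, so we may take $d=2h$. The case $h=2$ is the usual condition for a frame to reach both adjacent nodes. We apply the same condition to native and coded frames.

### 3.2 Data Link Layer Description

Fix $a>1$, with $a=2$ giving binary back-off. In each slot, every nonempty node $N_i$ *attempts* independently with probability $a^{-b_i}$. The attempt succeeds if and only if no rival attempts. A failure increases $b_i$ by one, and a success resets it to zero. Empty nodes are silent and have stage zero.

At the start of a slot, each nonempty node selects a frame. This is its oldest packet of flow 1, its oldest packet of flow 2, or their XOR. A success moves every packet in the frame one hop. A coded frame is always decodable, since each receiver has previously sent the other packet.

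A *forwarding policy* is any rule for this selection, possibly random and dependent on the whole past. The *non-coding scheme* selects the packet that has been at the node longest, with ties broken by flow number. The *coding scheme* selects the XOR whenever both flows are present.

### 3.3 Stability and Conventions

Each of the two schemes defines a countable Markov chain, which we call *stable* if the empty state is positive recurrent. Its maximum stable throughput is
$$\theta^*(k)=\sup\{2\gamma:\text{ the scheme is stable with }\gamma_1=\gamma_k=\gamma\}.$$

In Section 4 the network parameters are fixed and a size parameter $M$ (or $m$) tends to infinity, along an arbitrary sequence of initial states and policies. We write $X=O_P(1)$ if $\lim_{x\to\infty}\limsup_M\Pr(X>x)=0$, and "w.h.p." for probability tending to one. Because the sequence is arbitrary, the estimates are uniform over states and policies and may be applied at stopping times.

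Stopping times may be infinite. A statement about the state at such a time is asserted only when the time is finite. "Before" an event that never occurs means at any time.

## 4 Problem Formulation

Throughout this section the forwarding policy is arbitrary and
$$(d-1)\Gamma<1. \tag{1}$$

The argument runs as follows. A burst of $M$ packets remains nearly intact, so it needs at least about $kM$ slots to cross the chain. Meanwhile, of order $\gamma kM$ packets accumulate behind it in further bursts. As these reach the far end, they give the opposite source many chances to enter an unusually long back-off. One such back-off creates a burst of size $2M$ in the opposite direction.

### 4.1 Channel Capture

A *hold* of $N_i$ starts at a time when $q_i>0$ and $b_i=0$. A *breach* is a slot in which $N_i$ is silent and a rival attempts. The hold ends when $N_i$ becomes empty or at the end of the first breach. Before a breach every attempt by a rival fails. Hence a rival attempts at most once at each stage during a hold.

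**Lemma 1.** *There are $c_0>0$ and a function $\varepsilon(L)\to0$, depending only on $a$ and $d$, such that the following hold given the past at the start of a hold.*

*(a) The hold contains no breach with probability at least $c_0$.*

*(b) With probability at least $1-\varepsilon(L)$, we have $b_i\le L$ throughout the hold, and no rival with stage at least $2L$ attempts in a breach.*

The proof is in Appendix A.

Lemma 1 alone does not keep a burst together. An empty rival can receive a packet late in the hold and cause a breach, so we must show that $N_i$ then recovers quickly. Call a sequence of random states with $q_i>0$ *regular* if:

- **(R1)** $b_i=O_P(1)$;
- **(R2)** $q_j\mathbf 1\{b_j\le B\}=O_P(1)$ for every rival $N_j$ and every fixed $B$;
- **(R3)** the largest stage among the rivals tends to infinity in probability.

Nothing is assumed about the rest of the network.

**Lemma 2.** *From regular states, the time until the next success of $N_i$ is $O_P(1)$.*

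The proof is in Appendix B. The two lemmas show that back-off serves large queues exhaustively, up to a negligible error.

**Lemma 3.** *Suppose $q_i(0)\ge M$, and let $\tau$ be the first time $N_i$ is empty. There is a stopping time $\sigma\le\tau$ such that:*

*(a) $N_i$ has $O_P(\sqrt M)$ successes before $\sigma$;*

*(b) the rivals of $N_i$ have $O_P(1)$ successes in $[\sigma,\tau)$, and the largest stage at which any of these occurs is $O_P(1)$.*

The proof is in Appendix C.

### 4.2 Transport of Bursts

**Lemma 4.** *Suppose that at time 0 a node $N_i$, $i<k$, contains a specified set of $M$ packets of flow 1, called a burst. There is a stopping time $t^*$ such that, w.h.p.:*

*(a) at most $M/10$ packets of the burst are delivered before $t^*$;*

*(b) at time $t^*$, at least $0.9M$ of them are in $N_{k-1}$, and $t^*\ge0.9M(k-1-i)$.*

*Proof.* Put $t_i=0$, let $t_{j+1}$ be the first time from $t_j$ onward at which $N_j$ is empty, and let $t^*=t_{k-1}$.

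Suppose that at time $t_j$, with $j\le k-2$, all but $O_P(\sqrt M)$ packets of the burst are in $N_j$. Apply Lemma 3 to $N_j$ at that time. Only $O_P(\sqrt M)$ packets leave $N_j$ before $\sigma$, and $N_{j+1}$ forwards only $O_P(1)$ packets during $[\sigma,t_{j+1})$. So all but $O_P(\sqrt M)$ packets of the burst remain in these two nodes until $t_{j+1}$, when they are in $N_{j+1}$.

At most one packet of the burst crosses the link per slot, so $t_{j+1}-t_j\ge0.9M$ w.h.p. Induction on $j$ completes the proof. ∎

### 4.3 Waiting Time at the Opposite Source

**Lemma 5.** *Suppose $q_{k-1}^{(1)}(0)\ge m$, with $m\to\infty$.*

*(a) W.h.p., $N_{k-1}$ has at most $3m/4$ successes before $q_k$ reaches $\gamma m/4$.*

*(b) Fix $x\ge2$, and let $H$ be an integer with $2m\le H\le xm$. The probability that $N_{k-1}$ completes $2H$ successes before $q_k$ reaches $\gamma H/2$ is at most $1-p(x)+o(1)$. Here $p(x)=\exp(-C_1\ln^2x)$, and $C_1$ depends only on $a$.*

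The proof is in Appendix D. The essential point is that $p(x)$ does not depend on $k$.

### 4.4 Growth of the Backlog

For a sufficiently large constant $C=C(a)$, assume
$$k\ge\exp\!\big(C\ln^2(2/\gamma)\big). \tag{2}$$
Since $\gamma<1$ by (1), a large $C$ also makes $k$ exceed $1/\gamma$ and any required absolute constant.

**Lemma 6.** *Assume (1) and (2), and suppose one source contains at least $M$ packets. The probability that $Z$ falls below $m=\lfloor\gamma M/16\rfloor$ before the other source contains at least $2M$ packets is at most $1/k+o(1)$.*

*Proof.* By reflection, let the first source be $N_1$. Let $T$ be the first time $Z<m$. Call a success of $N_{k-1}$ *loaded* if $q^{(1)}_{k-1}\ge m$ at the start of its slot. We first show that, w.h.p., if $T<\infty$ then at least $\gamma kM/8$ loaded successes precede $T$.

Apply Lemma 4 to $M$ packets in $N_1$. W.h.p.,
$$T\ge t^*\ge0.9M(k-2)\ge0.7kM.$$
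By FIFO order, no flow-1 packet generated after time 0 has been delivered at $t^*$. By the law of large numbers, the chain then contains at least $\gamma kM/2$ packets of flow 1. Nodes with fewer than $\gamma M/4$ of them account for at most $\gamma kM/4$. The flow-1 queues of the other nodes therefore form at most $k$ bursts, each of size at least $\gamma M/4\ge4m$, with total size at least $\gamma kM/4$.

Apply Lemma 4 at time $t^*$ to each of these bursts. For a burst of size $M'$, at least $0.9M'$ of its packets are together in $N_{k-1}$ at some time before $T$. Fewer than $m$ remain at $T$. Thus at least $0.9M'-m\ge M'/2$ of them are forwarded in loaded successes. Summing over the bursts proves the claim.

Now put
$$H=\lceil4M/\gamma\rceil,\qquad x=65/\gamma^2,\qquad n=\lfloor\gamma^2k/65\rfloor .$$
For large $M$ we have $2m\le H\le xm$ and $2Hn<\gamma kM/8$.

Start a *block* whenever $q_{k-1}^{(1)}\ge m$ and no block is running, and end it after $2H$ successes of $N_{k-1}$. Every loaded success lies in a block. So, w.h.p., if $T<\infty$ then $n$ blocks are completed before $T$.

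Since $\gamma H/2\ge2M$, Lemma 5(b), applied at the start of each block, bounds the probability of completing $n$ blocks before $q_k$ reaches $2M$ by $(1-p(x))^n+o(1)$. For large $C$, condition (2) gives $np(x)\ge\sqrt k\ge\ln k$. The bound is therefore at most $1/k+o(1)$. ∎

**Theorem 1.** *In the model of Section 3, assume (1) and (2). For every forwarding policy and every initial state, $Z(t)\to\infty$ almost surely. Moreover, for each $z$, $\Pr(Z(t)\le z)\to0$ uniformly over policies and initial states.*

*Proof.* Let $Z(0)=y$ be large, and put $K=200k/\gamma^2$. Some node contains at least $y/(2k)$ packets of one flow, say flow 1. Let $m_0=\lfloor y/(3k)\rfloor$ and $M_0=\lfloor\gamma m_0/4\rfloor$. By Lemmas 4 and 5(a), w.h.p. $Z$ remains at least $m_0/4$ until $q_k\ge M_0$.

Next apply Lemma 6 a total of $r=\lceil2\log_2K\rceil$ times, with $M=M_0,2M_0,4M_0,\dots$. For large $y$ we have $\lfloor\gamma M_0/16\rfloor\ge y/K$ and $2^rM_0\ge Ky$. Also $K\le200k^3$, so $r/k\le1/5$. Hence there is $y_0\ge4K$ such that, from every state with $Z=y\ge y_0$,
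$$\Pr(Z\text{ falls below }y/K\text{ before reaching }Ky)\le1/4. \tag{3}$$

Divide time into cycles, where a cycle starting with backlog $y$ ends when $Z$ leaves $[y/K,Ky)$. The backlog falls by at most two per slot, so a cycle with $y\ge y_0$ cannot end below $y/(2K)$. Define $\eta>0$ by $(2K)^\eta=2$. Since $K\ge4$,
$$\tfrac14(2K)^\eta+\tfrac34K^{-\eta}\le\tfrac12+\tfrac34\,2^{-2/3}<1 .$$
By (3), the values of $Z^{-\eta}$ at successive cycle ends form a supermartingale until a cycle ends below $y_0$. Here we assign the value 0 if a cycle never ends.

For $y>z\ge y_0$, the maximal inequality bounds the probability that some cycle ends below $z$ by $(z/y)^\eta$. Consequently,
$$\Pr\Big(\inf_tZ(t)<z/K\Big)\le(z/y)^\eta\qquad\text{whenever }Z(0)\ge y. \tag{4}$$

In every slot, at least $y$ packets are generated with a fixed positive probability. From any state, the time at which $Z$ reaches $y$ is therefore dominated by a geometric variable whose law does not depend on the state or policy. Apply (4) at that time and let $y\to\infty$. Since $z\ge y_0$ is arbitrary, both assertions follow. ∎

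## 5 Performance Evaluation

### 5.1 Maximum Stable Throughput

**Theorem 2.** *In the model of Section 3 with one- or two-hop interference, both the coding and the non-coding scheme satisfy*
$$\frac ck\le\theta^*(k)\le4\exp\!\Big(-\sqrt{(\ln k)/C}\Big),$$
*where $c,C>0$ depend only on $a$.*

*Proof.* Suppose a scheme is stable with $\gamma_1=\gamma_k=\gamma$. The nodes $N_1,\dots,N_{h+1}$ are mutual rivals, and each succeeds at rate at least $\gamma$. The network is also empty for a positive fraction of the time. Hence $(h+1)\gamma<1$.

For $h\le2$ we have $d-1=2h-1\le h+1$, so (1) holds. By Theorem 1, condition (2) must fail, which gives the upper bound. The lower bound is proved in Appendix E. ∎

For comparison, a schedule that gives $N_i$ the slots congruent to $i$ modulo $h+1$ supports, with coding, every symmetric total rate below $2/(h+1)$. The fraction of this rate attained by classical back-off tends to zero.

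### 5.2 The Effect of Retry Limits and Frame Errors

Consider a modified protocol whose stages are limited to $0,\dots,B$. After a failure at stage $B$, a node either remains at that stage or discards its frame and resets. Suppose also that each collision-free frame fails independently with probability $p_e$.

**Corollary 1.** *Under (1) and (2), for every $z$, the modified network satisfies*
$$\limsup_{t\to\infty}\Pr(Z(t)\le z)\to0\qquad\text{as }B\to\infty\text{ and }p_e\to0 .$$

*Proof.* Fix $\epsilon>0$. By Theorem 1 there is $T$ such that the original network has $\Pr(Z(T)\le z)\le\epsilon$ from every state. Started from a common state at time $t-T$, the two networks can be coupled to agree until time $t$, except with probability at most $kT(a^{-B}+p_e)$. ∎

Thus, whether or not a limit restores stability, the long-run backlog grows without bound as the limit is raised and the links improve.

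### 5.3 The Effect of the Initial Window

The capture in Lemma 1 uses the immediate first attempt. A sufficiently cautious first attempt changes the outcome.

**Theorem 3.** *Replace the attempt probability by $a^{-b_i}/W$, where $W>a^2d$. For every $k\ge3$, the coding scheme is stable if $\Gamma<(1-ad/W)/W$, while the non-coding scheme is stable only if $\gamma_1+\gamma_k\le1/W$. Hence*
$$\theta^*_{\rm coding}(k)\ \ge\ \frac2W\Big(1-\frac{ad}W\Big)\ \ge\ 2\Big(1-\frac{ad}W\Big)\,\theta^*_{\text{non-coding}}(k).$$

The proof is in Appendix F. For binary back-off, two-hop interference and $W=32$, the coding gain in this slotted model is at least $3/2$ at every length.

## 6 Conclusion and Future Work

Bounded local contention does not give classical slotted back-off a length-independent throughput. On a bidirectional chain with one- or two-hop interference, its maximum stable throughput tends to zero, with or without opportunistic XOR coding. The feedback responsible passes through the whole chain, so it is absent from models that treat the queues as independent. A large initial window removes it and preserves a coding gain.

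Three questions remain open. The first is the true decay rate between the bounds of Theorem 2. The second is whether polynomial back-off also collapses, since Lemma 5(b) uses the exponential growth of the window. The third is to locate the boundary between the two regimes for intermediate windows and under carrier sensing.

## Appendix A: Proof of Lemma 1

Fix an integer $B$. Call a rival's attempt *high* if its stage is at least $B$, and *low* otherwise. A hold contains at most $dB$ low attempts. Call a slot *exposed* if $b_i>0$ at its start, and note that every breach is exposed. Let $F$ be the event that a high attempt occurs in an exposed slot of the hold. We stop observing the hold after the first such slot.

*A common estimate.* Suppose that in every observed slot $N_i$ attempts with conditional probability at least $p$. Fix a rival $N_j$ and a stage $s\ge B$. Let $I$ be the interval of observed slots in which $N_j$ is nonempty and has stage $s$. Then $\mathbb E|I|\le a^s$.

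Within $I$, the rivals make at most $d(s+1)$ attempts at stages up to $s$. Their expected number of attempts at greater stages is at most $da^{-s-1}\mathbb E|I|\le d$.

If $N_i$ attempts in an exposed slot, its previous attempt failed. Except possibly for its first attempt in $I$, that failure also lies in $I$ and coincides with a rival's attempt. So $N_i$ makes on average at most $1+d(s+2)$ attempts in exposed slots of $I$. The expected number of exposed slots in $I$ is therefore at most $(1+d(s+2))/p$.

In each of these slots $N_j$ attempts with probability $a^{-s}$. Summing over $j$ and $s$ gives
$$\Pr(F)\le\frac{\delta(B)}p,\qquad \delta(B)=d\sum_{s\ge B}\big(1+d(s+2)\big)a^{-s}=O(Ba^{-B}). \tag{5}$$

*Part (b).* Take $B=2L$ with $L\ge1$, and also stop observing when $b_i$ reaches $L+1$. Then (5) holds with $p=a^{-L}$. Outside $F$, stage $L+1$ can be reached only if $N_i$ attempts at stage $L$ in one of the at most $2dL$ slots containing a low attempt. Attempts within a slot are conditionally independent, so this has probability at most $2dLa^{-L}$. We may take $\varepsilon(L)=a^L\delta(2L)+2dLa^{-L}$, which tends to zero.

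*Part (a).* Choose $B$ with $a\delta(B)\le1/2$. Define a modified law under which $N_i$ is forced to attempt in every slot that contains a low attempt or immediately follows one. Everything else is unchanged.

In an observed slot with $b_i\ge2$, the last attempt of $N_i$ failed in an exposed slot, and so collided with a low attempt. The slot after that collision is forced, so it must be the present slot. Hence (5) holds under the modified law with $p=1/a$, and $F$ has modified probability at most $1/2$.

Outside $F$ there is no breach, and $b_i\le dB+1$ throughout. At most $2dB$ slots are forced. Every finite trajectory avoiding $F$ therefore has original probability at least $a^{-2dB(dB+1)}$ times its modified probability. Letting the time horizon grow proves (a) with $c_0=\frac12a^{-2dB(dB+1)}$. ∎

This proof remains valid if some queues, or some stages of other nodes, are infinite, with the conventions $\infty\pm1=\infty$ and $a^{-\infty}=0$.

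## Appendix B: Proof of Lemma 2

We use Lévy's conditional Borel–Cantelli lemma: for events $A_t\in\mathcal F_{t+1}$, almost surely, infinitely many $A_t$ occur if and only if $\sum_t\Pr(A_t\mid\mathcal F_t)=\infty$.

*Step 1: a limit network.* Record all queues, stages, selected frames, attempts and arrivals, allowing each count to take values in the compact space $\mathbb N\cup\{\infty\}$. Every subsequence of our processes has a further subsequence that converges in law.

The update rules and the attempt probabilities $\mathbf 1\{q_j>0\}a^{-b_j}$ are continuous on this space. The limit therefore obeys the same rules, with the conventions of Appendix A. In particular, given the past and the selected frames, its attempts and arrivals have the prescribed independent laws.

By regularity, the initial state of the limit almost surely has these properties:

- $q_i>0$ and $b_i<\infty$;
- every rival with finite stage has a finite queue;
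- at least one rival has infinite stage, and so never attempts.

The event that $N_i$ succeeds within $T$ slots is both open and closed, so its probabilities converge. It thus suffices to prove that $N_i$ eventually succeeds, almost surely, in every such limit. From now on we work in the limit, on the event that $N_i$ never succeeds.

*Step 2: the traffic at the rivals.* Let $\mathcal S$ be the set of nodes with infinitely many successes. If a node with an infinite queue belongs to $\mathcal S$, then none of its rivals does. Indeed, it starts a new hold after every breach, and by Lemma 1(a) one of these holds almost surely lasts forever.

Let $N_j\in\mathcal S$ be a rival of $N_i$. Its initial stage is finite, so its queue is finite. Consider the maximal interval of consecutive nodes of $\mathcal S$ containing $N_j$. Consecutive nodes are rivals, so all queues in this interval are finite.

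The interval receives only finitely many packets from the nodes bordering it. Since it excludes $N_i$, it contains at most one source. Each packet passes $N_j$ at most once, so $N_j$ has at most $\Gamma t+o(t)$ successes by time $t$. At most $d-1$ rivals of $N_i$ belong to $\mathcal S$.

*Step 3: enough favorable slots.* Call a slot *open* if no nonempty rival has stage zero. A nonempty node at stage zero attempts at once, and it can have stage zero again only after a success. The number of slots it spends nonempty at stage zero is thus at most one plus its number of successes. By Step 2 and (1), the open slots have lower density at least
$$2\kappa:=1-(d-1)\Gamma>0 .$$
Hence there is a finite random $A$ such that, for all $t$, at least $\kappa t-A$ of the first $t$ slots are open.

The weights $w_t=a^{-b_i(t)}$ are nonincreasing, and their sum is infinite. This is immediate if $N_i$ attempts finitely often, and follows from Lévy's lemma otherwise. Summation by parts gives
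$$\sum_{t<T}w_t\mathbf 1\{t\text{ is open}\}\ \ge\ \kappa\sum_{t<T}w_t-Aw_0\ \longrightarrow\ \infty .$$
In an open slot, $N_i$ succeeds with conditional probability at least $(1-1/a)^dw_t$. By Lévy's lemma, the event that it never succeeds has probability zero. ∎

## Appendix C: Proof of Lemma 3

Before $\tau$, start a hold after every success of $N_i$ that lies outside a hold and leaves $N_i$ nonempty. By Lemma 1(a), the number of holds is dominated by a geometric variable. Each hold has the following properties, uniformly in the past.

- **(H1)** The maximum of $b_i$ is $O_P(1)$, and so is the stage of any rival attempting in the breach. This is Lemma 1(b).
- **(H2)** For fixed $B$, a rival is nonempty with stage at most $B$ in $O_P(1)$ slots. It receives $O_P(1)$ packets during the slots that it begins with stage at most $B$.

For (H2), the expected number of such nonempty slots is at most $\sum_{s\le B}a^s$. In addition, there is at most one slot in which the rival changes from empty to nonempty.

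Let $D=\lceil\sqrt M\rceil$. Let $\sigma$ be the first time a hold has lasted $D$ slots and is still running, and put $\sigma=\tau$ if there is no such time. Each hold, together with the success preceding it, contributes at most $D+1$ successes before $\sigma$. At most one other success occurs before $\sigma$, namely one that empties the node. This proves (a).

*The state at $\sigma$ is regular when $\sigma<\tau$.* Since there are $O_P(1)$ holds, (H1) and (H2) apply to the one containing $\sigma$. Condition (R1) follows from (H1).

If $b_j(\sigma)\le B$, then $N_j$ had stage at most $B$ throughout that hold. By (H2), w.h.p. it was empty when the hold began, and it has since received $O_P(1)$ packets. This gives (R2).

The success preceding the hold passed a packet to an adjacent node. If that node is a relay, it is nonempty throughout the hold. If it is a source, it becomes nonempty within $O_P(1)$ slots. In both cases (H2) shows that its stage at $\sigma$ tends to infinity in probability, which is (R3).

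*Regularity persists.* Interrupt the hold at $\sigma$, and divide $[\sigma,\tau)$ into alternating *recoveries* and holds. A recovery starts at $\sigma$ or after a breach, and ends with the next success of $N_i$.

A recovery starting from regular states lasts $O_P(1)$ slots by Lemma 2, so every queue grows by $O_P(1)$ during it. All attempts in it have stage $O_P(1)$, because an attempt at stage at least $B$ occurs within $T$ slots with probability at most $kTa^{-B}$. The rival with the largest stage is therefore silent w.h.p., which preserves (R3). A rival ending with bounded stage began with stage $O_P(1)$, and hence with queue $O_P(1)$, which preserves (R2). Finally, $b_i=0$ at the end.

Now consider a hold that starts from regular states and ends in a breach. Property (H1) preserves (R1) and (R3). It also shows that a rival ending with bounded stage had stage $O_P(1)$ throughout the hold. That rival's initial queue is $O_P(1)$ by (R2), and its growth is $O_P(1)$ by (H2). So (R2) is preserved as well.

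By induction, each of any fixed number of successive phases starts from regular states. The total number of phases is $O_P(1)$ by Lemma 1(a). Rivals succeed only in breaches and recoveries. These occupy $O_P(1)$ slots in total, and the rivals' attempts in them have stage $O_P(1)$. This proves (b). ∎

## Appendix D: Proof of Lemma 5

Apply Lemma 3 to $N_{k-1}$. W.h.p. it has at most $m/4$ successes before $\sigma$. This settles both parts when $\sigma=\infty$. We may therefore assume that $\sigma<\infty$ and $\tau\ge\sigma+3m/4$.

*Part (a).* During the $\lfloor m/2\rfloor$ slots from $\sigma$, the rival $N_k$ has $O_P(1)$ successes. W.h.p. it generates at least $\gamma m/3$ packets in these slots. The claim follows.

*Part (b).* Let $\rho$ be the first time from $\sigma$ onward at which $N_k$ is nonempty with stage at least $s_0=\lfloor\frac12\log_am\rfloor$. From any time in $[\sigma,\rho)$, the expected wait until $\rho$ or the next success of $N_k$ is at most
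$$O(1)+\sum_{s<s_0}a^s=O(\sqrt m).$$
Since $N_k$ has $O_P(1)$ successes in $[\sigma,\tau)$, w.h.p. $\rho\le\sigma+m/4$.

Let $s_1=b_k(\rho)$. For $s\ge s_1$, let $G_s$ be the number of slots $N_k$ would spend at stage $s$ if all its attempts from $\rho$ onward failed. Given the past, these are independent geometric variables with means $a^s$, independent of future arrivals. They give the actual attempt times up to the next success of $N_k$.

Put $S=\lceil\log_aH\rceil$ and $J=\lceil\log_a(16ax/(a-1))\rceil$. Consider the following independent events.

1. The sum of the $G_s$ with $s_1\le s<S-J$ is at most $m/8$. Its mean is at most $a^{S-J}/(a-1)\le m/16$, so this event has probability at least $1/2$.
2. Each $G_s$ with $\max(s_1,S-J)\le s<S$ is at most $m/(8J)$. At these stages $a^{-s}\ge1/(xm)$. For large $m$, this event has probability at least $(16Jx)^{-J}$.
3. We have $G_{\max(s_1,S)}>H$. This has probability at least $(1-1/H)^H\ge1/4$.

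Their intersection has conditional probability at least
$$\tfrac18(16Jx)^{-J}\ge\exp(-C_1\ln^2x).$$

On this intersection, outside an event of probability $o(1)$, the following happens. The attempts at stages $s_1,\dots,S-1$ fall within $m/2$ slots of $\sigma$, and hence before $\tau$. They all fail by Lemma 3(b), since $s_1\ge s_0\to\infty$. The source then remains silent for $H$ slots and generates at least $\gamma H/2$ packets. By the end of those slots, $N_{k-1}$ has had at most $m/4+m/2+H<2H$ successes. ∎

## Appendix E: The Lower Bound in Theorem 2

We use Foster's criterion. Suppose a nonnegative function has finite one-step expectations, and drift at most $-\epsilon<0$ outside a finite set from each of whose states the empty state is reachable. Then the empty state is positive recurrent. Combining queue lengths with back-off windows in such a function follows [9], [11].

Let $v_i=a^{b_i}$, and let $f_i$ be the conditional probability that a rival of $N_i$ attempts. For a nonempty node, the conditional drift over one slot is
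$$\mathbb E\Delta v_i=af_i-1+(1-f_i)/v_i\le a. \tag{6}$$
Choose $B$ with $(ad+1)a^{-B}\le1/2$. Call a nonempty node *eager* if its stage is below $B$, and let $n_e$ be the number of eager nodes. If neither a nonempty node nor any of its rivals is eager, its drift in (6) is at most $-1/2$. Thus $\sum_iv_i$ has drift at most $a(d+1)n_e$ in general, and at most $-1/2$ when $n_e=0$ and $Z>0$.

Let $n_0$ be the number of nonempty nodes at stage zero, and let $R$ be the total number of hops that the queued packets still have to make. All $n_0$ nodes attempt. Each success lowers $R$ by at least one and contributes at most three nodes to the next value of $n_0$. Each generated packet adds at most $4k$ to $n_0+4R$. Hence
$$\mathbb E\Delta(n_0+4R)\le-n_0-\mathbb E[\text{number of successes}]+4k(\gamma_1+\gamma_k).$$

At most $dn_0$ eager nodes have a nonempty rival at stage zero. Every other eager node succeeds with probability at least $\alpha=a^{-B}(1-1/a)^d$. Since $\alpha d\le1$, the last drift is at most $-\alpha n_e+4k(\gamma_1+\gamma_k)$.

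Put $A=(a(d+1)+1)/\alpha$. Whenever $Z>0$, the function $\sum_iv_i+A(n_0+4R)$ has drift at most $-\frac12+4Ak(\gamma_1+\gamma_k)$. Both schemes are therefore stable when $\gamma_1+\gamma_k<1/(8Ak)$. ∎

## Appendix F: Proof of Theorem 3

A relay attempts with probability at most $1/W$ per slot. Without coding it must succeed at rate $\gamma_1+\gamma_k$, which gives the necessary condition.

Now consider the coding scheme. Put $\mu=(1-ad/W)/W$ and $\epsilon=\mu-\Gamma>0$. Below, $C'$ denotes constants that do not depend on the state. Define $v_i$ and $f_i$ as in Appendix E, and let $\chi_i$ indicate a success of $N_i$. Since $f_i\le d/W$, a nonempty node satisfies
$$\mathbb E[\Delta v_i-\chi_i]=(af_i-1)/W\le-\mu. \tag{7}$$
Every node satisfies $\mathbb E\Delta v_i\le1$ and
$$\mathbb E\Delta(v_i^2)\le-\frac{1-a^2d/W}{W}\,v_i+1. \tag{8}$$

For $i<k$, let $Q_i=q_1^{(1)}+\dots+q_i^{(1)}$ and $u_i=Q_i+v_i$. If $q_i^{(1)}>0$, every success of $N_i$ lowers $Q_i$ by one, so (7) gives $\mathbb E\Delta u_i\le-\epsilon$. Otherwise $\mathbb E\Delta u_i\le2$. In both cases $\mathbb E(\Delta u_i)^2\le C'v_i$. Therefore
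$$\mathbb E\Delta(u_i^2)\le C'v_i+\begin{cases}-2\epsilon Q_i,&q_i^{(1)}>0,\\ 4Q_i,&q_i^{(1)}=0.\end{cases}$$

In the second case, $Q_i$ is zero or equals $Q_j$ for the last $j<i$ with $q_j^{(1)}>0$. Choose $\omega\in(0,1)$ with $4\omega/(1-\omega)\le\epsilon$. Then
$$\mathbb E\Delta\sum_{i<k}\omega^iu_i^2\le-\epsilon\omega^k\sum_iq_i^{(1)}+C'\sum_iv_i .$$

Add the reflected function for flow 2 and a large multiple of $\sum_iv_i^2$. By (8) and $W>a^2d$, the total has drift at most $-\epsilon\omega^kZ-\sum_iv_i+C'$. This is at most $-1$ outside a finite set. The empty state is reachable from every state, so Foster's criterion gives stability. ∎

## References

[1] S. Katti, H. Rahul, W. Hu, D. Katabi, M. Médard, and J. Crowcroft, "XORs in the air: Practical wireless network coding," *IEEE/ACM Trans. Netw.*, 2008.

[2] S. Kafaie, M. H. Ahmed, Y. Chen, and O. A. Dobre, "Performance analysis of network coding with IEEE 802.11 DCF in multi-hop wireless networks," arXiv:1801.02221, 2018.

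[3] Y. E. Sagduyu and A. Ephremides, "Cross-layer optimization of MAC and network coding in wireless queueing tandem networks," *IEEE Trans. Inf. Theory*, 2008.

[4] K. W. Shum and C. W. Sung, "Achieving capacity of bi-directional tandem collision network by joint medium-access control and channel-network coding," arXiv:0909.5007, 2009.

[5] A. Aziz, D. Starobinski, and P. Thiran, "Understanding and tackling the root causes of instability in wireless mesh networks," *IEEE/ACM Trans. Netw.*, 2011.

[6] S. Shneer and A. Stolyar, "Stability conditions for a decentralised medium access algorithm: Single- and multi-hop networks," arXiv:1810.08711, 2018.

[7] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, 1987.

[8] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

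[9] J. Goodman, A. G. Greenberg, N. Madras, and P. March, "Stability of binary exponential backoff," *J. ACM*, 1988.

[10] H. Al-Ammal, L. A. Goldberg, and P. MacKenzie, "An improved stability bound for binary exponential backoff," *Theory Comput. Syst.*, 2001.

[11] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, 1996.

[12] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[13] K. K. Ramakrishnan and H. Yang, "The Ethernet capture effect: Analysis and solution," in *Proc. IEEE Conf. Local Computer Networks*, 1994.

[14] P. R. Kumar and T. I. Seidman, "Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems," *IEEE Trans. Autom. Control*, 1990.

[15] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, 1992.

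[16] M. Bramson, "Instability of FIFO queueing networks with quick service times," *Ann. Appl. Probab.*, 1994.

[17] J. Ghaderi, S. Borst, and P. Whiting, "Queue-based random-access algorithms: Fluid limits and stability issues," arXiv:1302.5945, 2013.
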